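\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\overline{\mathbb{H}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diag}{diag}

\title{Decentralized Active Sensing with Any Number of Mobile Sensors:\\ An Optimal Entropy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile sensors that monitor a road network must agree on which walks to take, and the number of joint walks is exponential in the number $K$ of sensors. The D$^2$FAS algorithm of Chen et al.\ (2012) splits the sensors into groups. Its entropy loss is bounded only under a weak-correlation condition that tightens as $K$ grows, and its running time is exponential in the group size. This paper gives a fully decentralized, randomized, polynomial-time algorithm for the same problem that needs no such condition. For any $\eta>0$, its expected loss is at most $\frac12|U|g(\beta)+\eta$, whatever the number of sensors. Here $U$ is the support set of the sparse Gaussian process, $\beta$ bounds the signal-to-noise ratio of a single walk, and $g(\beta)\le e^{-1}\log(1+\beta)$. For every $\beta\ge2$, the constant is $g(\beta)=\log(1+\beta)-\E\log(1+\beta N)$ with $N$ Poisson of mean $1$, and it is optimal unless $\mathrm{NP}=\mathrm{RP}$. For $\beta<2$, it cannot be lowered by more than $6\%$. We also find the sharp form of the original guarantee, which is smaller by a factor of at least $KL$ for walks of length $L$.
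\end{abstract}

\section{Introduction}
Forecasting congestion requires current measurements from many parts of a road network, and a fleet of probe vehicles can take only a few at a time. It therefore matters where the vehicles go. \citet{chen12} model the traffic as a \emph{Gaussian process} (GP), compress the data onto a support set $U$ of road segments, and ask $K$ mobile sensors to choose walks of length $L$ whose measurements have maximum joint entropy. Their \emph{decentralized data fusion and active sensing} (D$^2$FAS) algorithm solves this problem approximately. We call the entropy given up, relative to the best joint walk, the \emph{loss}.

How small a loss can a large fleet guarantee in polynomial time? The question raises three issues, and we review the earlier work under each.

\medskip\noindent{\bf Coordination among many sensors.}
D$^2$FAS links two sensors when some covariance between their walks exceeds a threshold $\varepsilon$, and searches exhaustively within each connected group. Its performance guarantee \citep[Theorem~2]{chen12} requires $K^{1.5}L^{2.5}\kappa\xi\varepsilon<1$, where $\kappa$ is the largest group size and $\xi$ bounds the entries of certain inverse covariance matrices. A large fleet thus needs a small threshold, which tends to create large groups, and the search is exponential in $\kappa$. Later work refined the data fusion component \citep{chen13,chen15}. \citet{chen13} also report that the grouping works poorly when vehicles cluster, and let each vehicle plan alone. Planning alone can incur a loss linear in $K$ (Section~\ref{sec:disc}).

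\medskip\noindent{\bf Submodular and determinant maximization.}
Sequential greedy planning obtains half of the optimum of a monotone submodular objective \citep{fisher78} and remains a standard guarantee for robot teams \citep{wu26}. The ratio $1-1/e$ is achievable \citep{calinescu11}, also by multiple agents \citep{zhang25}. The entropy considered here is a linear function plus a monotone submodular one. For such sums, \citet{svw17} lose only a $1/e$ fraction of the submodular part, but the resulting bound still grows with $K$. Algorithms for determinant maximization have errors that depend only on the dimension \citep{madan20}, and the error in the log-determinant is now known to be linear in the dimension \citep{bansal26,sun26}. They select rank-one matrices, however, while a walk contributes a matrix of rank up to $L$ together with an entropy term of its own.

\medskip\noindent{\bf Limits of efficient computation.}
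Extending \citet{feige98}, \citet{barman21} show that the best approximation ratio for concave coverage problems is given by a Poisson expectation. Theirs is the closest result in form to ours. In our setting it concerns walks whose matrices are diagonal with entries in $\{0,\beta\}$. Their algorithm uses the fact that coverage counts are integers. The matrices of a GP need not commute, and the eigenvalues of their sums have no such integrality.

\medskip
This paper determines the best constant for general matrices when the signal-to-noise bound is at least $2$, and nearly determines it otherwise. Its contributions are:
\begin{itemize}
\item Guaranteeing a loss that is independent of $K$, with no condition on the correlation between sensors, by a fully decentralized algorithm (Theorem~\ref{thm:main});
\item Proving that the constant in this guarantee is optimal for every $\beta\ge2$, and within $6\%$ of optimal for $\beta<2$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard});
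\item Replacing the guarantee for D$^2$FAS itself by a sharp one with a weaker hypothesis (Theorem~\ref{thm:sharp});
\item Bounding the time and communication overheads of the new algorithm by polynomials (Section~\ref{sec:over}).
\end{itemize}

\section{Gaussian Process Regression and Data Fusion}
\label{sec:model}
We use the model of \citet{chen12}. The measurements $Z_s$ at the road segments $s\in V$ are jointly Gaussian. For $S,S'\subseteq V$, let $\Sigma_{SS'}$ be their prior covariance matrix and let $\Sigma_{SS|U}\triangleq\Sigma_{SS}-\Sigma_{SU}\Sigma_{UU}^{-1}\Sigma_{US}$. Sensor $k$ has observed a set $D_k$ of segments. After data fusion, all sensors hold the matrix
\[
\ddot\Sigma_{UU}\triangleq\Sigma_{UU}+\sum_{k=1}^K\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}\Sigma_{D_kU}
\]
and its Cholesky factorization $\ddot\Sigma_{UU}=\Psi\Psi^\top$. Put $\phi_s\triangleq\Psi^{-1}\Sigma_{Us}$.

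Let $W_k$ be the set of walks of length $L$ available to sensor $k$, and let $\Delta\ge2$ bound every $|W_k|$. We regard the sets $W_k$ as disjoint. A walk $a$ visits a set $Y_a$ of at most $L$ unobserved segments. Let $\Phi_a$ have the columns $\phi_s$, $s\in Y_a$, and let $\Lambda_a\triangleq\Sigma_{Y_aY_a|U}$. We assume that $\Lambda_a$ is positive definite, which data fusion needs in any case once the walk is executed.

The model treats the measurements of different sensors as distinct variables that are conditionally independent given $Z_U$. A joint walk $w=(w_1,\ldots,w_K)$ then has predictive covariance and entropy
\begin{equation}
\overline\Sigma_w\triangleq\diag(\Lambda_{w_1},\ldots,\Lambda_{w_K})+\Phi_w^\top\Phi_w,
\qquad
\Hb(w)\triangleq\tfrac12\log\det(2\pi e\,\overline\Sigma_w),
\label{eq:model}
\end{equation}
where $\Phi_w\triangleq(\Phi_{w_1}\ \cdots\ \Phi_{w_K})$. These are the quantities $\overline\Sigma_{Y_wY_w}$ and $\Hb[Z_{Y_w}]$ of \citet[Section~4]{chen12}. All logarithms are natural.

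\section{Decentralized Active Sensing}
\label{sec:das}
Let $w^*$ maximize $\Hb$, and define $\loss(w)\triangleq\Hb(w^*)-\Hb(w)$.

We first recall the guarantee to be improved. In the \emph{coordination graph} of D$^2$FAS, two sensors are adjacent if $|\phi_s^\top\phi_{s'}|>\varepsilon$ for some unobserved segments $s$ and $s'$ on their respective possible walks. Each connected component maximizes the entropy of its own walks, which yields a joint walk $\widehat w$. Let $\kappa$ be the size of the largest component. Let $\widehat\Sigma_w$ be obtained from $\overline\Sigma_w$ by setting all entries between different components to zero, and let $\xi$ be the largest absolute entry of $\widehat\Sigma_w^{-1}$ over all $w$. Theorem~2 of \citet{chen12} states that
\begin{equation}
K^{1.5}L^{2.5}\kappa\xi\varepsilon<1
\quad\Longrightarrow\quad
\loss(\widehat w)\le\epsilon\triangleq\frac12\log\frac1{1-(K^{1.5}L^{2.5}\kappa\xi\varepsilon)^2}\ .
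\label{eq:old}
\end{equation}

Our approach keeps all correlations. It rests on the fact that the sensors interact only through one $|U|\times|U|$ matrix, however many of them there are.

\begin{defi}[Walk Summary]
The summary of a walk $a$ is the pair
\[
c_a\triangleq\log\det(2\pi e\,\Lambda_a),\qquad A_a\triangleq\Phi_a\Lambda_a^{-1}\Phi_a^\top .
\]
A number $\beta>0$ is a \emph{signal-to-noise bound} if $A_a\preceq\beta I$ for every walk $a$. We also fix $\tau>0$ with $\tr A_a\le\tau$ for every walk $a$.
\end{defi}
\noindent\emph{Remark}. One can always take $\tau=L\beta$. Both parameters concern single walks, so all sensors may be strongly correlated with one another. If the GP has signal variance $\sigma_s^2$ and noise variance $\sigma_n^2$, and the walks avoid $U$, then $\Lambda_a\succeq\sigma_n^2I$ and $\|\phi_s\|^2\le\sigma_s^2$. In that case $\beta=\tau=L\sigma_s^2/\sigma_n^2$ is valid.
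\medskip

Write
\[
b\triangleq1/\beta,\qquad B_a\triangleq A_a/\beta,\qquad \varphi(z)\triangleq\log(1+\beta z),\qquad f(X)\triangleq\log\det(I+\beta X).
\]
Then $0\preceq B_a\preceq I$, and Sylvester's determinant identity turns (\ref{eq:model}) into
\begin{equation}
2\,\Hb(w)=\sum_{k}c_{w_k}+f\Big(\sum_kB_{w_k}\Big).
\label{eq:obj}
\end{equation}
Throughout, $N_z$ denotes a Poisson random variable with mean $z$.

\begin{defi}[Poisson Gap]
Let $\gamma(z)\triangleq\varphi(z)-\E\varphi(N_z)$ for $z\ge0$, and
\[
g(\beta)\triangleq
\begin{cases}
\gamma(1)=\log(1+\beta)-\E\log(1+\beta N_1)&\text{if }\beta\ge2,\\
\max_{z\ge0}\gamma(z)&\text{if }\beta<2.
\end{cases}
\]
\end{defi}
\noindent For example, $g(2)\approx0.24$ and $g(10)\approx0.67$. In general $g(\beta)\le e^{-1}\log(1+\beta)$ (Lemma~\ref{lem:gamma}).

Each sensor will keep a probability distribution over its own walks and shift it toward walks with high scores. The scores use a number $q$ and a scalar function $\chi$, both of which depend only on $\beta$.

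\begin{defi}[Cutoff and Correction]
\label{def:cut}
For $q\in[0,1]$ and $y,z\ge0$, let
\[
F_q(y,z)\triangleq\varphi(y)-\int_q^1e^{p-1}\,\E\varphi(y+N_{pz})\,dp-e^{q-1}\,\E\varphi(N_{qz}),
\qquad H_q(z)\triangleq F_q(z,z).
\]
The \emph{cutoff} is $q=1$ if $\beta<2$. If $\beta\ge2$, it is any $q\in(0,1)$ with $H_q'(1)=0$, which exists by Lemma~\ref{lem:cut}. The \emph{correction} is the partial derivative of $F_q$ in $y$ at $y=z$:
\[
\chi(z)\triangleq\frac1{b+z}-\int_q^1e^{p-1}\,\E\Big[\frac1{b+z+N_{pz}}\Big]dp\ \in[0,\beta].
\]
\end{defi}

\begin{defi}[Score]
\label{def:score}
Let each sensor $k$ hold a distribution $(x_a)_{a\in W_k}$, and let $p$ be a common random number, uniform on $[0,1]$. Independently of the others, sensor $k$ draws $w_k$ from its distribution and sets $X_k=B_{w_k}$ with probability $p$ and $X_k=0$ otherwise. Put
\[
M_k\triangleq\sum_{a\in W_k}x_aB_a,\qquad M\triangleq\sum_kM_k,\qquad X\triangleq\sum_kX_k .
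\]
The score of a walk $a\in W_k$ is
\begin{equation}
r_a\triangleq\mathbf 1[p\ge q]\,e^{p-1}\big(f(X-X_k+B_a)-f(X-X_k)\big)+\tr\big(\chi(M)B_a\big),
\label{eq:score}
\end{equation}
where $\chi(M)$ is obtained by applying $\chi$ to the eigenvalues of $M$.
\end{defi}
\noindent\emph{Remark}. The first term of (\ref{eq:score}) is the gain of the walk against a random subset of the other sensors. Its weight $e^{p-1}$ comes from non-oblivious local search \citep{filmus14}, which \citet{zhang22,zhang25} adapted to gradient methods and to multiple agents. The new elements are the cutoff and the second term, which rewards directions that the fleet is expected to observe little. Together they remove the dependence on $K$ and give the exact constant.
\medskip

Algorithm~\ref{alg} updates the distributions by exponential weights \citep{freund97}, with
\[
T\triangleq\Big\lceil\frac{K^2\tau^2\log\Delta}{2\eta^2}\Big\rceil,\qquad \theta\triangleq\frac1\tau\sqrt{\frac{2\log\Delta}{T}}\ .
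\]

\begin{algorithm}[ht]
\DontPrintSemicolon
Compute the summaries $(c_a,A_a)$ of all $a\in W_k$\;
\For{$i=1,\ldots,T$}{
Set $x^i_a\propto\exp\big(\theta(i\,c_a+\sum_{j<i}r^j_a)\big)$ for $a\in W_k$\;
Draw $w^i_k$ and $X_k$ as in Definition~\ref{def:score}, using a fresh $p$ broadcast by sensor $1$\;
Broadcast $M_k$, $X_k$ and the summary of $w^i_k$\;
Compute $\Hb(w^i)$ by (\ref{eq:obj}) and the scores $r^i_a$, $a\in W_k$, by (\ref{eq:score})\;
}
Let $\widetilde w$ be the first of $w^1,\ldots,w^T$ with the largest entropy, and execute $\widetilde w_k$\;
\caption{Active sensing on sensor $k$}
\label{alg}
\end{algorithm}

\begin{thm}[Performance Guarantee]
\label{thm:main}
For every instance with signal-to-noise bound $\beta$ and every $\eta>0$, Algorithm~\ref{alg} selects a joint walk $\widetilde w$ with
\[
\Hb(w^*)-\E\,\Hb(\widetilde w)\ \le\ \min\Big\{\frac{|U|}2\,g(\beta),\ \frac{K\beta\tau}4\Big\}+\eta
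\ \le\ \frac{|U|}{2e}\log(1+\beta)+\eta\ .
\]
\end{thm}
\noindent Appendix~\ref{app:main} contains the proof. The next result, proved in Appendix~\ref{app:hard}, shows that even a centralized algorithm can do little or no better.

\begin{thm}[Optimality]
\label{thm:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix $\beta>0$. Suppose that a randomized algorithm, running in time polynomial in the input size and $\Delta$, has expected loss at most $\frac{|U|}2\,C$ on all instances with signal-to-noise bound $\beta$, where $C$ is a constant.
\begin{description}
\item[A.] If $\beta\ge2$, then $C\ge g(\beta)$.
\item[B.] If $\beta<2$, then $C\ge0.94\,g(\beta)$. Moreover, $C\ge(1-\mathcal O(\beta^2))\,g(\beta)$ as $\beta\to0$.
\end{description}
\end{thm}

When the coordination graph does have small components at a very small threshold, exhaustive search within them is worthwhile. For that case, Appendix~\ref{app:sharp} establishes the sharp form of (\ref{eq:old}).

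\begin{thm}[Sharp Guarantee for D$^2$FAS]
\label{thm:sharp}
Let $\zeta\triangleq KL^2\kappa\xi\varepsilon$.
\begin{description}
\item[A.] If $\zeta<1$, then $\loss(\widehat w)\le\epsilon'\triangleq\frac12\big(\log\frac1{1-\zeta}-\zeta\big)$. Under the hypothesis of (\ref{eq:old}), we have $\zeta<1$ and $\epsilon'\le\epsilon/(KL)$.
\item[B.] For all $L$, $\kappa$ and $\zeta_0\in(0,1)$, there is a sequence of instances with these values of $L$ and $\kappa$ along which $\zeta\to\zeta_0$ and $\loss(\widehat w)/\epsilon'\to1$.
\end{description}
\end{thm}
\noindent\emph{Remark}. The sensors can compare $\widetilde w$ and $\widehat w$ by (\ref{eq:obj}) after one more broadcast. The better of the two obeys both Theorem~\ref{thm:main} and Theorem~\ref{thm:sharp}A. Its guarantee therefore improves on (\ref{eq:old}) wherever (\ref{eq:old}) applies, and is finite on every other instance.

\section{Time and Communication Overheads}
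\label{sec:over}
Data fusion is unchanged, so we count only the cost of active sensing.

\subsection{Time Complexity}
In one round, a sensor adds up $\mathcal O(K+\Delta)$ matrices and factorizes $\mathcal O(1)$ matrices of order $|U|$. For each of its walks, it evaluates one trace and one determinant update of rank at most $L$. Its total cost is
\[
\mathcal O\Big(T\big(|U|^3+K|U|^2+\Delta L(|U|^2+L^2)\big)\Big)
\]
operations and $T|U|$ evaluations of $\chi$. This is polynomial in $K$, $L$, $\Delta$, $|U|$, $\beta$ and $1/\eta$, whereas the cost of D$^2$FAS contains the term $\Delta^\kappa(\kappa L)^3$.

We state the algorithm in exact arithmetic, but inverse-polynomial precision suffices. An error $\delta$ in each score adds $\mathcal O(K\delta)$ to the bound in Appendix~\ref{app:finish}. The eigenvalues of $M$ lie in $[0,K]$, where $\chi$ can be evaluated by one-dimensional quadrature. Bisection finds $q$ with $|H_q'(1)|\le\delta$, and the monotonicity in Lemma~\ref{lem:cut} then gives $H_q\le g(\beta)+\delta\max\{e,K\}$ on $[0,K]$.

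\subsection{Communication Complexity}
Each sensor broadcasts $\mathcal O(|U|^2)$ numbers per round, as many as it does for data fusion. Its total communication depends only logarithmically on $\Delta$, while D$^2$FAS broadcasts $\mathcal O(\Delta L|U|)$ numbers to build its graph. On the other hand, D$^2$FAS needs a constant number of rounds and Algorithm~\ref{alg} needs $T$.

\section{Discussion}
\label{sec:disc}
{\bf A fleet that no threshold can handle.}
Let $|U|=L=1$. Give every sensor one walk with $\Lambda_a=1$ and $\Phi_a=\sqrt\beta$, and another with $\Lambda_a=1+\beta/2$ and $\Phi_a=0$. If $\varepsilon<\beta$, the coordination graph is complete and D$^2$FAS examines $2^K$ joint walks. If $\varepsilon\ge\beta$, every sensor plans alone and takes its first walk, so the loss is at least $\frac K2\log(1+\beta/2)-\frac12\log(1+K\beta)$. Theorem~\ref{thm:main} gives $\frac12g(\beta)+\eta$ for all $K$.

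\medskip\noindent{\bf The guarantee in the original parameters.}
Take $\varepsilon=\max_s\|\phi_s\|^2$, so that $\kappa=1$ by the Cauchy--Schwarz inequality, and suppose that $\omega\triangleq L^2\xi\varepsilon<1$. For every walk,
\[
\frac{\tr A_a}{1+\tr A_a}\le\tr\big(A_a(I+A_a)^{-1}\big)=\tr\big((\Lambda_a+\Phi_a^\top\Phi_a)^{-1}\Phi_a^\top\Phi_a\big)\le\omega .
\]
So $\beta=\tau=\omega/(1-\omega)$ is valid, and the expected loss is at most
\[
\min\Big\{\frac{|U|}{2e}\log\frac1{1-\omega},\ \frac{K\omega^2}{4(1-\omega)^2}\Big\}+\eta .
\]
In the same setting, (\ref{eq:old}) requires $K^3L\omega^2<1$ and gives a bound of at least $K^3L\omega^2/2$.

\medskip\noindent{\bf Submodular guarantees.}
Applied to (\ref{eq:obj}), the algorithm of \citet{svw17} has loss at most $\frac1{2e}\log\det(I+\sum_kA_{w_k^*})$, up to an arbitrarily small error. This can be as large as $\frac{|U|}{2e}\log(1+K\beta)$. Theorem~\ref{thm:main} removes the $K$. Their bound can be the smaller one when the optimal walks carry little information about $Z_U$.

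\section{Conclusion}
The entropy loss of decentralized active sensing need not grow with the number of sensors, and weak correlation is not needed to control it. For $\beta\ge2$, the best loss per support segment that can be approached in polynomial time is exactly $\frac12\big(\log(1+\beta)-\E\log(1+\beta N_1)\big)$, unless $\mathrm{NP}=\mathrm{RP}$. For $\beta<2$, a gap of at most $6\%$ remains. Like (\ref{eq:old}), our results concern the entropy of the sparse model (\ref{eq:model}). The lower bounds allow general covariance functions, and Theorem~\ref{thm:hard} uses long walks, so a particular kernel or a small $L$ may permit better constants. We have not tested the algorithm on traffic data, and reducing its number of rounds is the natural next step.

\begin{thebibliography}{99}\small
\bibitem[Bansal and Xu(2026)]{bansal26} N.~Bansal and Y.~Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.
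\bibitem[Barman et~al.(2021)]{barman21} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. In \emph{Proc.\ STACS}, 2021. Numbering follows arXiv:2010.00970.
\bibitem[Bhatia(1997)]{bhatia97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Calinescu et~al.(2011)]{calinescu11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J.\ Comput.}, 40(6), 2011.
\bibitem[Chen et~al.(2012)]{chen12} J.~Chen, K.~H. Low, C.~K.-Y. Tan, A.~Oran, P.~Jaillet, J.~Dolan, and G.~Sukhatme. Decentralized data fusion and active sensing with mobile sensors for modeling and predicting spatiotemporal traffic phenomena. In \emph{Proc.\ UAI}, 2012. arXiv:1206.6230.
\bibitem[Chen et~al.(2013)]{chen13} J.~Chen, K.~H. Low, and C.~K.-Y. Tan. Gaussian process-based decentralized data fusion and active sensing for mobility-on-demand system. In \emph{Proc.\ RSS}, 2013. arXiv:1306.1491.
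\bibitem[Chen et~al.(2015)]{chen15} J.~Chen, K.~H. Low, Y.~Yao, and P.~Jaillet. Gaussian process decentralized data fusion and active sensing for spatiotemporal traffic modeling and prediction in mobility-on-demand systems. \emph{IEEE Trans.\ Autom.\ Sci.\ Eng.}, 12(3):901--921, 2015.
\bibitem[Feige(1998)]{feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J.\ ACM}, 45(4), 1998.
\bibitem[Filmus and Ward(2014)]{filmus14} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J.\ Comput.}, 43(2), 2014.
\bibitem[Fisher et~al.(1978)]{fisher78} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Math.\ Programming Study}, 8, 1978.
\bibitem[Freund and Schapire(1997)]{freund97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J.\ Comput.\ Syst.\ Sci.}, 55(1), 1997.
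\bibitem[Ipsen and Lee(2011)]{ipsen11} I.~C.~F. Ipsen and D.~J. Lee. Determinant approximations. arXiv:1105.0437, 2011.
\bibitem[Madan et~al.(2020)]{madan20} V.~Madan, A.~Nikolov, M.~Singh, and U.~Tantipongpipat. Maximizing determinants under matroid constraints. In \emph{Proc.\ FOCS}, 2020. arXiv:2004.07886.
\bibitem[Sun and Vondr\'ak(2026)]{sun26} Y.~Sun and J.~Vondr\'ak. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.
\bibitem[Sviridenko et~al.(2017)]{svw17} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math.\ Oper.\ Res.}, 42(4), 2017. arXiv:1311.4728.
\bibitem[Tropp(2015)]{tropp15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found.\ Trends Mach.\ Learn.}, 8, 2015. arXiv:1501.01571.
\bibitem[Wu et~al.(2026)]{wu26} P.~Wu, M.~Imani, A.~Kamara, M.~T. Islam, S.~F. Ghoreishi, and M.~Imani. Exact fusion and coordinated exploration in multi-robot active inference. arXiv:2609.17384, 2026.
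\bibitem[Zhang et~al.(2022)]{zhang22} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In \emph{Proc.\ ICML}, 2022.
\bibitem[Zhang et~al.(2025)]{zhang25} Q.~Zhang, Z.~Wan, Y.~Yang, L.~Shen, and D.~Tao. Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency. arXiv:2502.05028, 2025.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We first bound the expected loss in one round by a regret term plus $\tr H_q(M)$. We then maximize the scalar function $H_q$, and finally show that the regret is small on average.

For $t>0$, write $u=u(t)\triangleq1-e^{-t}$. We use the elementary facts
\begin{equation}
\varphi(z)=\int_0^\infty(1-e^{-tz})\,e^{-bt}\,\frac{dt}t,\qquad
\E e^{-tN_z}=e^{-zu},\qquad
te^{-t/2}\le u\le t .
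\label{eq:basic}
\end{equation}

\subsection{Reduction to a Scalar Function}
The first lemma uses the matrix Laplace transform method of \citet{tropp15}. We need three known facts about real symmetric matrices.
\begin{itemize}
\item[(a)] If $C$ is fixed and $S$ is random, then $\E\tr\exp(C+S)\le\tr\exp(C+\log\E e^S)$. This follows from Lieb's concavity theorem \citep[Corollary~3.4.2]{tropp15}.
\item[(b)] If $C\preceq C'$, then $\tr e^C\le\tr e^{C'}$.
\item[(c)] The Golden--Thompson inequality $\tr e^{C+C'}\le\tr(e^Ce^{C'})$ holds \citep[Section~IX.3]{bhatia97}.
\end{itemize}

\begin{lem}
\label{lem:poisson}
Let $X_1,\ldots,X_K$ be independent random matrices with $0\preceq X_k\preceq I$ and $\sum_k\E X_k=pM$, where $p\ge0$ and $M\succeq0$. Let $B\succeq0$. Take orthonormal eigenbases $(\mathbf u_i)$ of $B$ and $(\mathbf v_j)$ of $M$, with eigenvalues $y_i$ and $z_j$, and put $\pi_{ij}\triangleq(\mathbf u_i^\top\mathbf v_j)^2$. Then
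\[
\E f\Big(B+\sum_kX_k\Big)\ge\sum_{i,j}\pi_{ij}\,\E\varphi(y_i+N_{pz_j}).
\]
\end{lem}
\begin{proof}
Convexity of the exponential gives $e^{-tX_k}\preceq I-uX_k$. Hence $\log\E e^{-tX_k}\preceq\E e^{-tX_k}-I\preceq-u\,\E X_k$. Apply (a) once for each $k$, and then (b) and (c):
\[
\E\tr e^{-tB-t\sum_kX_k}\le\tr e^{-tB-upM}\le\sum_{i,j}\pi_{ij}\,e^{-ty_i-upz_j}=\sum_{i,j}\pi_{ij}\,\E e^{-t(y_i+N_{pz_j})}.
\]
The matrix $(\pi_{ij})$ is doubly stochastic. Subtract both sides from $|U|=\sum_{i,j}\pi_{ij}$, integrate against $e^{-bt}dt/t$, and use (\ref{eq:basic}).
\end{proof}

Fix distributions $x$ as in Definition~\ref{def:score}. Let $\bar r_a\triangleq\E r_a$, and define the regret term
\[
\mathcal R(x)\triangleq\sum_k\Big(c_{w_k^*}+\bar r_{w_k^*}-\sum_{a\in W_k}x_a(c_a+\bar r_a)\Big).
\]

\begin{lem}
\label{lem:round}
If $w$ is drawn from $x$, then $2\,\E\loss(w)\le\mathcal R(x)+\tr H_q(M)$.
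\end{lem}
\begin{proof}
Let $B^*\triangleq\sum_kB_{w_k^*}$, let $\E_p$ denote expectation given $p$, and put $P(p)\triangleq\E_pf(X)$. By (\ref{eq:obj}),
\begin{equation}
2\,\E\loss(w)-\mathcal R(x)=f(B^*)-P(1)+\sum_ax_a\bar r_a-\sum_k\bar r_{w_k^*}.
\label{eq:r1}
\end{equation}
The expectation of $f(X)$ is affine in the participation probability of each sensor. Therefore
\[
P'(p)=\sum_k\sum_{a\in W_k}x_a\,\E_p\big[f(X-X_k+B_a)-f(X-X_k)\big],
\]
and so
\begin{equation}
\sum_ax_a\bar r_a=\int_q^1e^{p-1}P'(p)\,dp+\tr(\chi(M)M).
\label{eq:r2}
\end{equation}
For $B,S\succeq0$, the increment $f(S+B)-f(S)=\log\det(I+B^{1/2}(bI+S)^{-1}B^{1/2})$ is nonincreasing in $S$. Comparing $X-X_k$ with the larger matrix $X+\sum_{l<k}B_{w_l^*}$ and telescoping gives
\[
\sum_k\big(f(X-X_k+B_{w_k^*})-f(X-X_k)\big)\ge f(X+B^*)-f(X).
\]
Consequently,
\begin{equation}
\sum_k\bar r_{w_k^*}\ge\int_q^1e^{p-1}\big(\E_pf(X+B^*)-P(p)\big)dp+\tr(\chi(M)B^*).
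\label{eq:r3}
\end{equation}
Note that $\int_q^1e^{p-1}(P'+P)\,dp=P(1)-e^{q-1}P(q)$. By (\ref{eq:r2}) and (\ref{eq:r3}), the right side of (\ref{eq:r1}) is thus at most
\[
f(B^*)-\int_q^1e^{p-1}\,\E_pf(X+B^*)\,dp-e^{q-1}P(q)-\tr\big(\chi(M)(B^*-M)\big).
\]
Apply Lemma~\ref{lem:poisson} with $B=B^*$ to the integrand. Apply it with $B=0$, using the same bases, to $P(q)$. The last display is then at most
\begin{equation}
\sum_{i,j}\pi_{ij}\big(F_q(y_i,z_j)-\chi(z_j)(y_i-z_j)\big).
\label{eq:r4}
\end{equation}
The function $F_q$ is concave in $y$, because $\int_q^1e^{p-1}dp<1$ and
\[
\partial_y^2F_q(y,z)=-\frac1{(b+y)^2}+\int_q^1e^{p-1}\,\E\Big[\frac1{(b+y+N_{pz})^2}\Big]dp .
\]
Its slope at $y=z$ is $\chi(z)$, so $F_q(y,z)-\chi(z)(y-z)\le H_q(z)$. Hence (\ref{eq:r4}) is at most $\sum_jH_q(z_j)=\tr H_q(M)$.
\end{proof}

\subsection{Maximizing the Scalar Function}
For $q=1$, we have $H_1=\gamma$.

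\begin{lem}
\label{lem:gamma}
For $z>0$, we have $0<\gamma(z)\le\min\{\beta/(2e),\ \beta^2z/2\}$, and $\gamma$ attains its maximum. Moreover, $g(\beta)\le e^{-1}\log(1+\beta)$.
\end{lem}
\begin{proof}
By (\ref{eq:basic}),
\begin{equation}
\gamma(z)=\int_0^\infty\Big(\int_u^tze^{-zy}\,dy\Big)e^{-bt}\,\frac{dt}t .
\label{eq:gamma}
\end{equation}
The inner integral is positive and at most $z(t-u)\le zt^2/2$. Since $zye^{-zy}\le1/e$, it is also at most $e^{-1}\log(t/u)\le t/(2e)$. This proves the bounds on $\gamma$. Dominated convergence gives $\gamma(z)\to0$ as $z\to\infty$, so the maximum is attained. For $\beta<2$, the last claim follows from $\beta/2\le\log(1+\beta)$. For $\beta\ge2$, it follows from $\E\varphi(N_1)\ge(1-1/e)\varphi(1)$.
\end{proof}

For $\beta\ge2$, the maximum of $\gamma$ exceeds $\gamma(1)$. The cutoff moves the maximum to $z=1$ without changing the value there.

\begin{lem}
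\label{lem:cut}
Let $\beta\ge2$. For every $q\in[0,1]$, we have $H_q(1)=\gamma(1)$, and $e^{qz}H_q'(z)$ is nonincreasing in $z\ge0$. There is a $q\in(0,1)$ with $H_q'(1)=0$, and any such $q$ satisfies $H_q(z)\le\gamma(1)$ for all $z\ge0$.
\end{lem}
\begin{proof}
\emph{Value at $1$.} Let $h(p)\triangleq\E\varphi(N_p)$. Then $h'(p)=\E\varphi(1+N_p)-h(p)$, so the derivative of $e^{p-1}h(p)$ is $e^{p-1}\E\varphi(1+N_p)$. Integrating over $[q,1]$ gives $H_q(1)=\varphi(1)-h(1)=\gamma(1)$.

\emph{The derivative as a Laplace transform.} Since $e^{q-1}+\int_q^1e^{p-1}dp=1$, (\ref{eq:basic}) gives
\[
H_q(z)=\int_0^\infty\Big(e^{q-1}e^{-zqu}+\int_q^1e^{p-1}e^{-z(t+pu)}dp-e^{-zt}\Big)e^{-bt}\,\frac{dt}t .
\]
For a function $\ell=\ell(t)$, put $J[\ell]\triangleq\int_0^\infty\ell\,e^{-z\ell-bt}\,dt/t$. Then
\[
H_q'(z)=J[t]-\int_q^1e^{p-1}J[t+pu]\,dp-e^{q-1}J[qu].
\]
Each $\ell$ here satisfies $0\le\ell\le2t$. This justifies differentiating under the integral and shows that $H_q'(z)$ is continuous in $q$. If $\ell(0)=0$ and $\ell'>0$, the substitution $y=\ell(t)$ gives
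\[
J[\ell]=\int_0^{\ell(\infty)}e^{-(z+b)y}\rho(y)\,dy,\qquad
\rho(\ell(t))=\frac{\ell(t)}{t\,\ell'(t)}\,e^{b(\ell(t)-t)}.
\]
Write $\rho_p$ for this density when $\ell=t+pu$, and $\bar\rho$ when $\ell=qu$ with $q>0$. We obtain
\begin{equation}
H_q'(z)=\int_0^\infty e^{-(z+b)y}\nu(y)\,dy,\qquad
\nu(y)\triangleq1-\int_q^1e^{p-1}\rho_p(y)\,dp-\mathbf 1[y<q]\,e^{q-1}\bar\rho(y),
\label{eq:nu}
\end{equation}
where the last term is absent if $q=0$.

\emph{The sign of $\nu$.} Recall that $b\le1/2$ and $u/t\ge e^{-t/2}$. At the corresponding values of $t$,
\[
\rho_p=\frac{1+pu/t}{1+pe^{-t}}\,e^{bpu}\ge1,\qquad
\bar\rho=\frac ut\,e^{t+b(qu-t)}\ge\frac ut\,e^{t/2}\ge1 .
\]
Hence $\nu(y)\le0$ for $y<q$.

For an upper bound on $\rho_p$, put $v\triangleq e^{-t/2}$. Simpson's rule overestimates $u/t=\int_0^1e^{-t\lambda}d\lambda$, since the integrand has a positive fourth derivative. Thus $u/t\le(1+4v+v^2)/6$. As the logarithm is $1$-Lipschitz on $[1,\infty)$,
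\[
\log\rho_p\le p\Big(\frac ut-e^{-t}+\frac u2\Big)\le p\Big(\frac23+\frac23v-\frac43v^2\Big)\le\frac{3p}4 .
\]
Using $e^{3/4}<2.1171$ and $e^{-1}>0.3678$, we get
\[
\int_q^1e^{p-1}\rho_p(y)\,dp\le\int_0^1e^{7p/4-1}dp=\frac47\big(e^{3/4}-e^{-1}\big)<1 .
\]
Hence $\nu(y)>0$ for $y>q$.

It follows that $e^{-z(y-q)}\nu(y)$ is nonincreasing in $z$ for every $y$. By (\ref{eq:nu}), so is $e^{qz}H_q'(z)$. In particular, $H_q'(1)=0$ implies that $H_q$ is maximal at $z=1$.

\emph{Existence of the cutoff.} For $q=0$, the function $\nu$ is positive everywhere, so $H_0'(1)>0$. For $q=1$,
\[
H_1'(1)=\gamma'(1)=\frac1{b+1}-\E\log\Big(1+\frac1{b+N_1}\Big).
\]
The derivative of this expression in $b$ is
\[
\E\Big[\frac1{(b+N_1)(b+N_1+1)}\Big]-\frac1{(b+1)^2}\ge\frac1{b+1}\Big(\frac1{eb}-\frac1{b+1}\Big),
\]
which is positive for $b\le1/2$. So $\gamma'(1)$ is at most its value at $b=1/2$. Keeping four terms of the Poisson series,
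\[
\gamma'(1)\le\frac23-\frac1e\Big(\log3+\log\frac53+\frac12\log\frac75+\frac16\log\frac97\Big)<\frac23-\frac{1.819}e<0 .
\]
By continuity, $H_q'(1)=0$ for some $q\in(0,1)$.
\end{proof}

For the cutoff of Definition~\ref{def:cut}, we conclude that $H_q(z)\le\min\{g(\beta),\beta^2z/2\}$ for all $z\ge0$. If $\beta<2$, this follows from the definition of $g$ and Lemma~\ref{lem:gamma}. If $\beta\ge2$, it follows from Lemma~\ref{lem:cut} and $H_q(z)\le\varphi(z)\le\beta z\le\beta^2z/2$. Since $\tr M\le K\tau/\beta$,
\begin{equation}
\tr H_q(M)\le\min\{|U|g(\beta),\ K\beta\tau/2\}.
\label{eq:trH}
\end{equation}

\subsection{Averaging over the Rounds}
\label{app:finish}
Each term of (\ref{eq:score}) lies between $0$ and $\tr A_a$, so $0\le r_a\le2\tau$. The rest is the usual analysis of exponential weights, arranged so that no bound on $c_a$ is needed.

Fix a sensor $k$, and regard $c$, $r^i$ and $x^i$ as vectors indexed by $W_k$. Define
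\[
\Omega(v)\triangleq\theta^{-1}\log\sum_{a\in W_k}e^{\theta v_a},\qquad v^i\triangleq i\,c+\sum_{j\le i}r^j .
\]
Then $x^i=\nabla\Omega(v^{i-1}+c)$. Convexity of $\Omega$ and Hoeffding's lemma give, respectively,
\begin{align*}
\Omega(v^{i-1}+c)-\Omega(v^{i-1})&\le\langle x^i,c\rangle,\\
\Omega(v^i)-\Omega(v^{i-1}+c)=\theta^{-1}\log\sum_ax^i_ae^{\theta r^i_a}&\le\langle x^i,r^i\rangle+\theta\tau^2/2 .
\end{align*}
Sum over $i$, and use $\Omega(v^T)\ge v^T_{w_k^*}$ and $\Omega(0)\le\theta^{-1}\log\Delta$:
\[
\sum_{i=1}^T\big(c_{w_k^*}+r^i_{w_k^*}-\langle x^i,c+r^i\rangle\big)\le\frac{\log\Delta}\theta+\frac{T\theta\tau^2}2=\tau\sqrt{2T\log\Delta}.
\]
The distributions $x^i$ are determined by the earlier rounds. Summing over $k$ and taking expectations therefore gives
\[
\frac1T\sum_{i=1}^T\E\,\mathcal R(x^i)\le K\tau\sqrt{\frac{2\log\Delta}T}\le2\eta .
\]
Finally, $\loss(\widetilde w)\le T^{-1}\sum_i\loss(w^i)$. Lemma~\ref{lem:round} and (\ref{eq:trH}) now yield the first inequality of the theorem, and Lemma~\ref{lem:gamma} yields the second.\qed

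\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}
We show that
\begin{equation}
C\ge\gamma(j)\qquad\text{for every integer }j\ge1 .
\label{eq:claim}
\end{equation}
Part A is the case $j=1$. Part B follows by choosing $j$ near the maximizer of $\gamma$.

\subsection{The Reduction}
The construction adapts the partition systems of \citet{feige98} and \citet{barman21}. We start from the following result, in which $[n]\triangleq\{1,\ldots,n\}$.

\begin{thm}[{\citealp[Proposition~3.2]{barman21}}]
\label{thm:lc}
For every integer $h\ge2$ and every $\delta'>0$, there is an integer $R$ for which the following problem is NP-hard. The input is a regular $h$-uniform hypergraph, a label set $\mathcal L$, and a map $\pi_{S,v}:\mathcal L\to[R]$ for each hyperedge $S=(v_1,\ldots,v_h)$ and each $v\in S$. A labeling $l$ of the vertices gives $S$ the $h$ values $\pi_{S,v_i}(l(v_i))$. The task is to distinguish two cases:
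\begin{description}
\item[Yes:] under some labeling, every hyperedge has $h$ equal values;
\item[No:] under every labeling, at least a $1-\delta'$ fraction of the hyperedges have $h$ distinct values.
\end{description}
\end{thm}

Suppose that $C<\gamma(j)$. The value $\gamma(j)$ is continuous in $\beta$, and the assumed algorithm also applies to instances with a smaller signal-to-noise bound. After decreasing $\beta$ slightly, we may thus assume that $\beta=\varrho^2/(1-\varrho^2)$ for a rational $\varrho\in(0,1)$. Put $\delta\triangleq\gamma(j)-C>0$.

As $h\to\infty$, the binomial variables $\mathrm{Bin}(h,j/h)$ converge in law to $N_j$ and have bounded second moments. Since $0\le\varphi(n)\le\beta n$, we can fix $h>j$ with
\[
\E\varphi(\mathrm{Bin}(h,j/h))\le\E\varphi(N_j)+\delta/4 .
\]
Take an instance of Theorem~\ref{thm:lc} with $\delta'\triangleq\delta/(4\varphi(h))$.

\emph{Road network.} The support set has one isolated segment for each pair $o=(S,\psi)$, where $S$ is a hyperedge and $\psi$ maps $[R]$ to the $j$-element subsets of $[h]$. Say that a vertex $v$ with label $l$ \emph{covers} $(S,\psi)$ if, for some $i$, it is the $i$-th vertex of $S$ and $i\in\psi(\pi_{S,v}(l))$. By regularity, every pair $(v,l)$ covers the same number of support segments. Call this number $L$.

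Create one sensor for each vertex $v$. For each label $l$, attach to its origin a directed path of $L$ new segments, consisting of one \emph{copy} of each support segment that $(v,l)$ covers. These paths are the walks of the sensor. Since $h$ and $R$ are constants, the network and $\Delta$ have polynomial size.

\emph{Covariance.} Every segment has variance $1$. Two distinct segments have covariance $\varrho$ if both belong to the set formed by one support segment and its copies, and covariance $0$ otherwise. This is a positive semidefinite kernel plus independent noise of variance $1-\varrho$. No data have been observed.

Then $\ddot\Sigma_{UU}=I$ and $\Lambda_a=(1-\varrho^2)I$. The matrix $A_a$ is diagonal, with entry $\beta$ at each covered segment and $0$ elsewhere. So $\beta$ is a signal-to-noise bound. A joint walk $w$ is a labeling, and (\ref{eq:obj}) becomes
\[
\Hb(w)=\text{const}+\frac{|U|}2\,\mathrm{val}(w),\qquad \mathrm{val}(w)\triangleq\frac1{|U|}\sum_{o\in U}\varphi(n_o),
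\]
where $n_o$ is the number of sensors that cover $o$.

\emph{The gap.} If $S$ has $h$ equal values, then $n_{(S,\psi)}=j$ for every $\psi$. In the Yes case, therefore, $\mathrm{val}(w^*)\ge\varphi(j)$. If $S$ has $h$ distinct values and $\psi$ is uniformly random, then the $h$ covering events are independent, each with probability $j/h$. In the No case, therefore, every $w$ satisfies
\[
\mathrm{val}(w)\le\E\varphi(\mathrm{Bin}(h,j/h))+\delta'\varphi(h)\le\varphi(j)-\gamma(j)+\delta/2=\varphi(j)-C-\delta/2 .
\]
The output $w$ of the assumed algorithm has $\E[\mathrm{val}(w^*)-\mathrm{val}(w)]\le C$. In the Yes case, Markov's inequality gives $\mathrm{val}(w)>\varphi(j)-C-\delta/4$ with probability at least $\delta/(4C+\delta)$, which is a positive constant. Evaluating $\mathrm{val}(w)$ to within $\delta/10$ thus separates the two cases with one-sided error. This implies $\mathrm{NP}=\mathrm{RP}$, and (\ref{eq:claim}) follows.

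\subsection{Choosing $j$ when $\beta<2$}
Let $z^*>0$ maximize $\gamma$. By (\ref{eq:gamma}), $\gamma(z)/z$ is a positive mixture of exponentials in $z$, so its logarithm is convex. Since $\gamma'(z^*)=0$, the slope of this logarithm at $z^*$ is $-1/z^*$. The tangent line bound gives
\begin{equation}
\gamma(j)\ge\lambda e^{1-\lambda}g(\beta),\qquad\lambda\triangleq j/z^* .
\label{eq:tangent}
\end{equation}

We next bound $z^*$ from below. For $v\ge1/2$, we have $\log(1+1/v)\le1/(v+2/5)$. Indeed, the right side minus the left is positive at $v=1/2$, increases up to $v=4/5$, and then decreases to $0$. Put $\alpha\triangleq b+2/5$ and
\[
I_\alpha\triangleq\E\Big[\frac1{\alpha+N_{z^*}}\Big]=\int_0^1y^{\alpha-1}e^{z^*(y-1)}dy .
\]
Integration by parts gives $\alpha I_\alpha+z^*I_{\alpha+1}=1$, and termwise comparison gives $I_{\alpha+1}\ge\frac\alpha{\alpha+1}I_\alpha$. As $b>1/2$, the equation $\gamma'(z^*)=0$ yields
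\[
\frac1{b+z^*}=\E\log\Big(1+\frac1{b+N_{z^*}}\Big)\le I_\alpha\le\frac1{\alpha+z^*-z^*/(\alpha+1)} .
\]
Hence $z^*\ge\frac25(b+\frac75)>0.76$.

It follows that $2z^*\log2>1$. So $j=\lfloor2z^*\log2\rfloor$ is a positive integer with $\log2\le\lambda\le2\log2$. On this interval $\lambda e^{1-\lambda}\ge(e\log2)/2>0.94$. If instead $j$ is the integer nearest to $z^*$, then $|\lambda-1|\le1/(2z^*)\le5\beta/4$, so $\lambda e^{1-\lambda}=1-\mathcal O(\beta^2)$. Part B follows from (\ref{eq:claim}) and (\ref{eq:tangent}).\qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
\emph{Part A.} As in \citet{chen12}, we compare $\overline\Sigma_w$ with $\widehat\Sigma_w$. We use the trace expansion of \citet{ipsen11}, and control it by the Frobenius norm in place of the spectral radius. Let
\[
E\triangleq\widehat\Sigma_w^{-1/2}(\overline\Sigma_w-\widehat\Sigma_w)\widehat\Sigma_w^{-1/2}.
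\]
The diagonal blocks of $E$ vanish, so $\tr E=0$. The matrix $\overline\Sigma_w-\widehat\Sigma_w$ has order at most $KL$ and entries of absolute value at most $\varepsilon$, so its Frobenius norm is at most $KL\varepsilon$. Each block of $\widehat\Sigma_w^{-1}$ has order at most $\kappa L$, so $\|\widehat\Sigma_w^{-1}\|_2\le\kappa L\xi$. Thus $\|E\|_F\le\zeta<1$, and $|\tr E^i|\le\zeta^i$ for $i\ge2$. Since $\log\det(I+E)\le\tr E=0$,
\[
0\le-\log\det(I+E)=\sum_{i\ge2}\frac{(-1)^i\tr E^i}i\le\sum_{i\ge2}\frac{\zeta^i}i=2\epsilon' .
\]
Let $\widehat{\mathbb H}(w)\triangleq\frac12\log\det(2\pi e\,\widehat\Sigma_w)$. We have shown that $\Hb(w)\le\widehat{\mathbb H}(w)\le\Hb(w)+\epsilon'$ for every $w$. As $\widehat w$ maximizes $\widehat{\mathbb H}$,
\[
\Hb(w^*)\le\widehat{\mathbb H}(w^*)\le\widehat{\mathbb H}(\widehat w)\le\Hb(\widehat w)+\epsilon' .
\]
The hypothesis of (\ref{eq:old}) reads $KL\zeta^2<1$, so it implies $\zeta<1$. Using $\zeta\ge\log(1+\zeta)$ and then the convexity of $y\mapsto-\log(1-y)$,
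\[
\epsilon'\le-\frac12\log(1-\zeta^2)\le-\frac1{2KL}\log(1-KL\zeta^2)=\frac\epsilon{KL}.
\]

\medskip\noindent\emph{Part B.} Any positive definite matrix $Q$, indexed by the segments of pairwise disjoint walks, can be realized in the model. Write $Q=\lambda I+\Phi^\top\Phi$ with $\lambda>0$. Let $Z_U$ be standard normal, let the measurements on the walks be $\Phi^\top Z_U$ plus independent noise of variance $\lambda$, and let no data be observed. Then each $\overline\Sigma_w$ is a principal submatrix of $Q$, and $\phi_s^\top\phi_{s'}=Q_{ss'}$ for $s\ne s'$.

Take $n\ge2$ groups of $\kappa$ sensors, and give each sensor a first and a second walk. Put $m\triangleq\kappa L$ and $\varepsilon\triangleq\zeta_0/(nm)$. Let $\Pi$ be the $m\times m$ matrix with all entries $1/m$. In group $i$, the measurements on the first walks form the vector $G_i+G_i'$, and those on the second walks form $G_i+G_i''$. The three Gaussian families are independent of one another and are specified as follows.
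\begin{itemize}
\item The $G_i$ are independent with covariance $n(I-\Pi)$.
\item Each $G_i'$ has covariance $I$, and coordinates of $G_i'$ and $G_l'$ have covariance $-\varepsilon$ for $i\ne l$.
\item The $G_i''$ are independent with covariance $(1-n^{-2})I$.
\end{itemize}
On vectors that are constant within groups, the joint covariance of the $G_i'$ has the eigenvalue $1-\zeta_0(n-1)/n$ once and $1+\zeta_0/n$ with multiplicity $n-1$. On the orthogonal complement it is the identity. So the specification is valid and $Q$ is positive definite.

Covariances between different sensors of one group equal $-n/m$, which exceeds $\varepsilon$ in absolute value. Covariances between groups are $0$ or $-\varepsilon$. Hence the components of the coordination graph are the groups. Any choice of walks in a group has covariance $n(I-\Pi)$ plus a diagonal matrix, whose entries are $1$ on first walks and $1-n^{-2}$ on second walks. Therefore $\widehat w$ consists of all first walks. The inverses of these matrices converge to $\Pi$ as $n\to\infty$. So $\xi\to1/m$ and $\zeta=nm^2\xi\varepsilon\to\zeta_0$.

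The covariance of all first walks has determinant
\[
(n+1)^{n(m-1)}\Big(1-\frac{\zeta_0(n-1)}n\Big)\Big(1+\frac{\zeta_0}n\Big)^{n-1},
\]
and that of all second walks has determinant at least $(n+1)^{n(m-1)}(1-n^{-2})^{nm}$. Consequently,
\[
\liminf_{n\to\infty}\loss(\widehat w)\ge\frac12\Big(\log\frac1{1-\zeta_0}-\zeta_0\Big).
\]
Together with Part A, this gives $\loss(\widehat w)/\epsilon'\to1$.\qed

\end{document}
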